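# THE CRITICAL POWER FOR METRICS DEFINED BY BARRIER FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Chen and Rao showed that the square root of the averaged Bregman divergence of $-\log x$ is a metric. We study how far this extends to self-concordant barriers, the analogues of $-\log x$ on convex domains. On the $\ell_1$ ball of $\mathbf R^n$, $n\ge2$, the square root can be a metric only if the barrier parameter is at least $2(3/2)^{n-2}$, although barriers with parameter $n$ exist. For $0<r\le\frac12$, the least parameter of a barrier on this ball for which the $r$-th power is a metric is $\exp\Theta(\log n+n2^{-1/r})$. On any convex domain, every barrier with parameter $\nu$ gives a metric when $r\le1/\log_2(264\nu)$. Thus, for barriers with parameter $n$ on convex bodies in $\mathbf R^n$, the critical power in the worst case is $1/(\log_2n+O(1))$.

**Key words.** Bregman divergence, triangle inequality, self-concordant barrier, exponential family

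**AMS subject classifications.** 26D10, 52A41, 90C25, 94A15

A strictly convex function $F$ has the averaged Bregman divergence
$$m_F(a,b)=\tfrac12\big(F(a)+F(b)\big)-F\big(\tfrac{a+b}2\big).$$
For smooth functions of one variable with $F''>0$, Chen, Chen and Rao [4] proved that $\sqrt{m_F}$ is a metric exactly when $\log F''$ is convex, and that no larger power is ever a metric. They passed to vectors by summing over coordinates. Their examples include the Itakura-Saito case $F=-\sum\log x_i$ on the positive orthant, and the log-likelihood ratios of several exponential families.

Later extensions to several variables keep the power $\frac12$. Acharyya, Banerjee and Boley [1] treated functions with a conditional positive definiteness property. Sra [9] proved the triangle inequality for $-\log\det$ on positive definite matrices. Virosztek [11], Sra [10] and Zhang [12] proved it for further trace functions, the last in tracial $C^*$-algebras. The results closest to ours are those on $-\sum\log x_i$ and $-\log\det$. Both functions are self-concordant barriers with the best possible parameter for their domains, and in both cases the power does not depend on the dimension.

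Every convex body in $\mathbf R^n$ has a self-concordant barrier with parameter $n$ [5, 6]. For one such barrier, $2m_F$ is the log-likelihood ratio of the exponential family generated by the uniform distribution on the body. One may therefore hope for a square root metric of Itakura-Saito type on every convex body, perhaps after a better choice of barrier. We show that this is impossible with a parameter of polynomial size, and we find the power that can be had instead.

Let $\Omega_n=\{x\in\mathbf R^n:\|x\|_1<1\}$, with $n\ge2$, and let $0<r\le\frac12$. Our results are the following.

- If $F$ is a barrier on $\Omega_n$ with parameter $\nu$ and $m_F^r$ is a metric, then $\nu\ge j(1+2^{1-1/r})^{n-j}$ for $j=1,\dots,n$ (Theorem 2.3).
- If $F$ is a barrier with parameter $\nu$ on any convex domain and $2^{1/r}\ge264\nu$, then $m_F^r$ is a metric (Theorem 2.4). The first result shows that the linear dependence on $\nu$ is optimal.
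- An explicit family of barriers on $\Omega_n$ matches the lower bound for all $r$, up to an absolute constant factor in $\log\nu$ (Theorem 2.6). It is built from $\sqrt{1+u^2}$, the function given in [4, Remark 2.1] as an example for which no power is a metric.

## 1. Preliminaries and notation

Throughout, $\Omega$ is an open convex subset of a Euclidean space. The letter $C$ denotes a positive absolute constant which may change from line to line. If the Hessian of $F$ is positive definite, we write $\|h\|_x=(D^2F(x)[h,h])^{1/2}$.

**Definition 1.1 (Barrier [8]).** *Let $\nu\ge1$. A function $F\in C^3(\Omega)$ with positive definite Hessian is a self-concordant barrier with parameter $\nu$, or a $\nu$-barrier, if it tends to $\infty$ at every boundary point of $\Omega$ and*
$$|D^3F(x)[h,h,h]|\le2\|h\|_x^3,\qquad (DF(x)[h])^2\le\nu\|h\|_x^2\tag{1.1}$$
*for all $x\in\Omega$ and all $h$.*

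The restriction of a $\nu$-barrier to an affine subspace meeting $\Omega$ is a $\nu$-barrier. We use one standard fact [8, Theorem 2.1.1]: if $x\in\Omega$ and $\|y-x\|_x<1$, then
$$y\in\Omega\quad\text{and}\quad D^2F(y)\preceq(1-\|y-x\|_x)^{-2}D^2F(x).\tag{1.2}$$
The next lemma consists of two familiar one-dimensional comparisons. We include their short proofs.

**Lemma 1.2.** *Let $F$ be a $\nu$-barrier on $\Omega$, and let $a,b\in\Omega$.*

1. *For $w\in\overline\Omega$ and $0<\theta\le1$, we have $F(\theta a+(1-\theta)w)\le F(a)+\nu\log(1/\theta)$.*
2. *We have $m_F(a,b)\ge\omega(\|a-b\|_b)$, where*
$$\omega(\alpha):=\log\frac{2+\alpha}{2\sqrt{1+\alpha}}=\log\cosh\frac{\log(1+\alpha)}2\ \ge\ \frac{\alpha^2}{2(2+\alpha)^2}.\tag{1.3}$$

*Proof.* (1): Put $\phi(s)=F(a+s(w-a))$ for $0\le s<1$. If $\phi'(s)>0$, then (1.1) gives $(-1/\phi')'\ge1/\nu$ on $[s,1)$, so $1/\phi'(s)\ge(1-s)/\nu$. Hence $\phi'(s)\le\nu/(1-s)$ for all $s$. Integrate over $[0,1-\theta]$.

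(2): Assume $a\ne b$. Put $\alpha=\|a-b\|_b$ and $\phi(s)=F(b+s(a-b))$. By (1.1), $(\phi'')^{-1/2}$ is $1$-Lipschitz, so $\phi''(s)\ge\alpha^2/(1+\alpha s)^2$ on $[0,1]$. Thus $\phi(s)+\log(1+\alpha s)$ is convex, and its midpoint inequality is the claim. The last bound in (1.3) follows from $\omega(\alpha)=-\frac12\log\big(1-\alpha^2/(2+\alpha)^2\big)$. □

### 1.1. Logarithmic barriers

If $\Omega$ is a polytope defined by $N$ affine inequalities $\ell_k>0$, then $F=-\sum_k\log\ell_k$ is an $N$-barrier. By [4, Theorems 2.9 and 2.10], $\sqrt{m_F}$ is a metric. In particular, this applies to the $2^n$-barrier
$$-\sum_{\sigma\in\{-1,1\}^n}\log(1-\sigma\cdot x)\tag{1.4}$$
on $\Omega_n$.

### 1.2. Barriers and exponential families

Let $\Omega\subset\mathbf R^n$ be bounded. Consider the densities $p_\theta(x)=e^{\theta\cdot x-\psi(\theta)}$ on $\Omega$, where $\psi(\theta)=\log\int_\Omega e^{\theta\cdot x}dx$. The convex conjugate $F=\psi^*$ is the entropic barrier of Bubeck and Eldan [3]. Chewi [5] proved that it is an $n$-barrier. Since $F(x)=\max_\theta\log p_\theta(x)$, we have
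$$2m_F(a,b)=\log\frac{\max_\theta p_\theta(a)\cdot\max_\theta p_\theta(b)}{\max_\theta\,p_\theta(a)p_\theta(b)}.\tag{1.5}$$
This is the log-likelihood ratio considered in [4, Sec. 1.2].

## 2. Metrics from barriers

### 2.1. The critical power

For a barrier $F$, let $r(F)$ be the supremum of the $r>0$ for which $m_F^r$ is a metric. Only the triangle inequality is at issue, and it passes from any power to all smaller ones. As in [4, Lemma 2.1], we have $r(F)\le\frac12$, because $m_F(x-h,x+h)/m_F(x,x\pm h)\to4$ as $h\to0$.

A triangle inequality with a multiplicative constant makes some power *comparable* to a metric [7]. To obtain an actual metric we use a stronger condition.

**Definition 2.1.** *Let $A\ge1$. A symmetric function $m\ge0$ of two points has property $T(A)$ if, for all $a,b,c$,*
$$m(a,c)-m(b,c)\le A\Big(m(a,b)+\sqrt{m(a,b)\,m(b,c)}\Big).\tag{2.1}$$

This property is preserved by pulling back along a map and by multiplying by a positive constant. By the Cauchy-Schwarz inequality, it is also preserved by sums and integrals.

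**Lemma 2.2.** *If $m$ has property $T(A)$ and $2^{1/r}\ge8A$, then $m^r$ satisfies the triangle inequality.*

*Proof.* Write $X=m(a,b)$, $Y=m(b,c)$, $Z=m(a,c)$ and $p=1/r\ge3$. By symmetry we may assume $X\le Y$. If $Y=0$, then $Z=0$. Otherwise put $u=(X/Y)^r$, so that (2.1) gives $Z/Y\le1+2Au^{p/2}$. On the other hand,
$$(1+u)^p-1\ge u(1+u)^{p-1}\ge u(2\sqrt u)^{p-2}=2^{p-2}u^{p/2}\ge2Au^{p/2}.$$
Hence $Z^r\le Y^r(1+u)=X^r+Y^r$. □

### 2.2. Necessary condition

We attach to each face of the $\ell_1$ ball the rate at which $F$ blows up there. Passing to a logarithmic limit is a known way to treat all barriers at once; see [2] for its use on central paths.

The relevant feature of the ball is the following. A face of codimension at least two lies in two larger faces whose centers have an interior midpoint. The triangle inequality then makes the rate grow by a fixed factor each time the codimension increases.

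**Theorem 2.3 (Necessary condition).** *Let $n\ge2$ and $0<r\le\frac12$. If $F$ is a $\nu$-barrier on $\Omega_n$ and $m_F^r$ is a metric, then*
$$\nu\ge j\,\big(1+2^{1-1/r}\big)^{n-j},\qquad j=1,\dots,n.\tag{2.2}$$
*In particular, $\nu\ge2(3/2)^{n-2}$ if $\sqrt{m_F}$ is a metric.*

*Proof.* For $\sigma\in\{-1,0,1\}^n\setminus\{0\}$, let $|\sigma|$ be the number of nonzero entries. For $0<\epsilon<\frac12$ put
$$x_\sigma=(1-\epsilon)\,\sigma/|\sigma|,\qquad L=\log(1/\epsilon).$$
In this proof, $O(1)$ denotes a quantity that stays bounded as $\epsilon\to0$ with $F$ fixed.

Being convex on a bounded set, $F$ is bounded below. By Lemma 1.2(1), $F(x_\sigma)\le F(0)+\nu L$. We can therefore let $\epsilon\to0$ along a sequence for which all the limits
$$\mu_\sigma=\lim F(x_\sigma)/L\in[0,\nu]$$
exist.

The point $x_\sigma+\frac\epsilon{1-\epsilon}x_\sigma$ is on the boundary, so (1.2) gives $\|x_\sigma\|_{x_\sigma}\ge(1-\epsilon)/\epsilon$. By Lemma 1.2(2), $m_F(0,x_\sigma)\ge L/2-O(1)$. Also $m_F(0,x_\sigma)=F(x_\sigma)/2+O(1)$. Hence
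$$\mu_\sigma\ge1.\tag{2.3}$$

Now suppose $k=|\sigma|<n$, and choose $i$ with $\sigma_i=0$. Write $x_\pm$ and $\mu_\pm$ for the points and limits belonging to $\sigma\pm e_i$, and put $\bar\mu=(\mu_++\mu_-)/2$. The midpoint of $x_+$ and $x_-$ tends to the interior point $\sigma/(k+1)$. Therefore
$$m_F(x_+,x_-)/L\to\bar\mu.\tag{2.4}$$

Next consider the segments $\gamma_\pm(s)=(1-s)x_\sigma\pm s(1-\epsilon)e_i$, $0\le s\le1$, which lie in $\Omega_n$. We have $x_\pm=\gamma_\pm(\frac1{k+1})$. Let $z_\pm$ be the midpoint of $x_\pm$ and $x_\sigma$. Then $x_\pm$ is in turn the midpoint of $z_\pm$ and $\gamma_\pm(\frac3{2(k+1)})$. Two applications of Lemma 1.2(1) give $|F(z_\pm)-F(x_\pm)|\le\nu\log2$, so
$$m_F(x_\sigma,x_\pm)/L\to\tfrac12(\mu_\sigma-\mu_\pm).\tag{2.5}$$

For $s\ge0$, the point $x_\sigma+s(x_\sigma-x_\pm)$ has $\ell_1$ norm $(1-\epsilon)(1+\frac{2s}{k+1})$. By (1.2),
$$\|x_\pm-x_\sigma\|_{x_\sigma}\ge\frac{2(1-\epsilon)}{(k+1)\epsilon}.$$
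Lemma 1.2(2) and (2.5) now give
$$\mu_\sigma\ge\mu_\pm+1.\tag{2.6}$$

Finally, apply the triangle inequality to $x_+,x_\sigma,x_-$. By (2.4), (2.5) and the concavity of $s^r$,
$$(2\bar\mu)^r\le(\mu_\sigma-\mu_+)^r+(\mu_\sigma-\mu_-)^r\le2(\mu_\sigma-\bar\mu)^r.$$
Therefore
$$\mu_\sigma\ge(1+2^{1-1/r})\,\bar\mu.\tag{2.7}$$

Let $M_j$ be the least $\mu_\sigma$ with $|\sigma|=n+1-j$. By (2.3) and (2.6), $M_j\ge j$. By (2.7), $M_{j+1}\ge(1+2^{1-1/r})M_j$. Since $M_n\le\nu$, this proves (2.2). The last statement is the case $j=2$, $r=\frac12$. □

**Remark 2.1.** The case $j=n$ does not use the triangle inequality. It is a bound of the classical type $\nu\ge n$; compare [8, Proposition 2.3.6].

### 2.3. Sufficient condition

**Theorem 2.4 (Sufficient condition).** *If $F$ is a $\nu$-barrier on a convex domain $\Omega$, then $m_F$ has property $T(33\nu)$. Hence $m_F^r$ is a metric whenever $2^{1/r}\ge264\nu$.*

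*Proof.* Write $X=m_F(a,b)$, $Y=m_F(b,c)$ and $Z=m_F(a,c)$. We may assume $a\ne b$. Put $\alpha=\|a-b\|_b$.

*Case 1: $\max(X,Y)\ge\frac1{50}$.* By Lemma 1.2(2),
$$\log(1+\alpha)\le2\operatorname{arcosh}e^X=2X+2\log\big(1+\sqrt{1-e^{-2X}}\big)\le2X+2\sqrt{2X}=:\tau.$$
By (1.2), the point $w=b+(b-a)/\alpha$ belongs to $\overline\Omega$. With $\theta=1/(1+\alpha)$ we have
$$b=\theta a+(1-\theta)w,\qquad\tfrac{b+c}2=\theta\,\tfrac{a+c}2+(1-\theta)\tfrac{w+c}2.$$
Lemma 1.2(1) gives $F(b)\le F(a)+\nu\tau$ and $F(\frac{b+c}2)\le F(\frac{a+c}2)+\nu\tau$. Exchanging $a$ and $b$ does not change $\tau$, so also $F(a)\le F(b)+\nu\tau$. Therefore
$$Z-Y=\tfrac12\big(F(a)-F(b)\big)+F\big(\tfrac{b+c}2\big)-F\big(\tfrac{a+c}2\big)\le3\nu\big(X+\sqrt{2X}\big).$$
In this case $\sqrt{2X}\le10\sqrt{X\max(X,Y)}\le10(X+\sqrt{XY})$, and (2.1) follows with $A=33\nu$.

*Case 2: $X,Y<\frac1{50}$.* Put $\beta=\|c-b\|_b$. By Lemma 1.2(2) we have $\alpha,\beta<\frac12$, and then $\alpha^2\le\frac{25}2X$ and $\beta^2\le\frac{25}2Y$. By (1.2), $D^2F\preceq4D^2F(b)$ on the triangle with vertices $a,b,c$. With $a_s=b+s(a-b)$, we obtain
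$$\begin{aligned}Z-Y&=\frac12\int_0^1\Big(DF(a_s)-DF\big(\tfrac{a_s+c}2\big)\Big)[a-b]\,ds\\&\le\alpha\int_0^1\|a_s-c\|_b\,ds\le\alpha(\alpha+\beta)\le\tfrac{25}2\big(X+\sqrt{XY}\big).\end{aligned}$$

This proves $T(33\nu)$. The second statement follows from Lemma 2.2. □

**Corollary 2.5.** *Let $n\ge3$. Every $n$-barrier $F$ on $\Omega_n$ satisfies*
$$\log_2(2n-2)\le\frac1{r(F)}\le\log_2(264n),$$
*and the upper bound holds for $n$-barriers on every convex domain. In particular, the $r$-th power of the log-likelihood ratio (1.5) is a metric on every bounded convex domain in $\mathbf R^n$ if $0<r\le1/\log_2(264n)$. It is not a metric on $\Omega_n$ if $r>1/\log_2(2n-2)$.*

*Proof.* With $\nu=n$ and $j=n-1$, (2.2) reads $2^{1-1/r}\le1/(n-1)$. The rest follows from Theorem 2.4 and Sec. 1.2. □

So already on $\Omega_4$, no barrier with the optimal parameter has a square root metric.

### 2.4. Extension to larger parameters

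Theorem 2.4 gets weaker as $\nu$ grows. A well chosen barrier, however, can use a larger parameter to gain a larger power. Let $\nu(n,r)$ be the infimum of the $\nu$ for which some $\nu$-barrier $F$ on $\Omega_n$ makes $m_F^r$ a metric.

**Theorem 2.6.** *For all $n\ge2$ and $0<r\le\frac12$,*
$$\tfrac13\big(\log n+n2^{-1/r}\big)\le\log\nu(n,r)\le C\big(\log n+n2^{-1/r}\big).$$

The construction takes place on the cone $K_n=\{(t,x)\in\mathbf R\times\mathbf R^n:t>\|x\|_1\}$. Fix $0<\eta\le1$ and define
$$q(u)=\sqrt{1+u^2},\qquad Q(x)=\sum_{i=1}^n\big(q(x_i)-1\big),\qquad G(t,x)=e^{\eta(Q(x)-t)},$$
$$F_\eta(p)=\int_0^\infty\big(G(\lambda p)-e^{-\lambda}\big)\frac{d\lambda}\lambda,\qquad p\in K_n.\tag{2.8}$$
For $p=(t,x)$ and $\delta=t-\|x\|_1$, the inequalities $|u|\le q(u)\le1+|u|$ give
$$e^{-\eta n}e^{-\eta\lambda\delta}\le G(\lambda p)\le e^{-\eta\lambda\delta}.\tag{2.9}$$
Since $G$ is smooth and $G(0)=1$, the integral converges.

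Formula (2.8) imitates Frullani's integral for $-\log x$, a standard tool for the scalar metric; see [12, Sec. 4]. Exponentials of convex functions also appear as generators in [10, Sec. 6.1]. In our setting no power of $m_Q$ is a metric. The next three lemmas show that exponentiation repairs this at a cost of order $1/\eta$, whatever the dimension.

**Lemma 2.7.** *Let $a,c\in\mathbf R$, $z=(a+c)/2$ and $m=m_q(a,c)$. Then*
$$\Big|\int_a^cq(u)^{-3/2}du\Big|\le C\sqrt m,\qquad q(a)^{3/2}\,|q'(a)-q'(z)|\le C\sqrt m\,(1+m).\tag{2.10}$$

*Proof.* Put $\theta_u=\arctan u$, so that $q'(u)=\sin\theta_u$ and $1/q(u)=\cos\theta_u$. Projecting the identity $(1,a)+(1,c)=2(1,z)$ on the direction of $(1,z)$ gives
$$2m=q(a)\big(1-\cos(\theta_a-\theta_z)\big)+q(c)\big(1-\cos(\theta_c-\theta_z)\big).$$
Since $1-\cos s\ge2s^2/\pi^2$ for $|s|\le\pi$,
$$\pi^2m\ge q(a)(\theta_a-\theta_z)^2+q(c)(\theta_c-\theta_z)^2.\tag{2.11}$$

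For the first inequality we may assume $q(a)\le q(c)$. Then (2.11) gives $q(a)(\theta_a-\theta_c)^2\le2\pi^2m$. By concavity, $\cos((1-s)\theta_a+s\theta_c)\ge(1-s)/q(a)$ for $0\le s\le1$. Hence
$$\Big|\int_a^cq^{-3/2}du\Big|=\Big|\int_{\theta_a}^{\theta_c}\frac{d\theta}{\sqrt{\cos\theta}}\Big|\le2\sqrt{q(a)}\,|\theta_a-\theta_c|\le C\sqrt m.$$

For the second inequality we may assume $a\ge0$. If $a\le4$ or $z\ge a/4$, then $q(u)\ge q(a)/5$ for all $u$ between $a$ and $z$. In that case (2.11) gives
$$|q'(a)-q'(z)|\le5|\theta_a-\theta_z|/q(a)\le5\pi\sqrt m\,q(a)^{-3/2}.$$
Otherwise $a>4$ and $c<-a/2$. Since $m_q$ increases when the interval is enlarged,
$$m\ge m_q(a,-a/2)\ge\tfrac34a-\big(1+\tfrac14a\big)\ge\tfrac14a\ge\tfrac15q(a).$$
Thus $|q'(a)-q'(z)|\le2\le2(5m/q(a))^{3/2}$. □

**Lemma 2.8.** *The function $\kappa=1-e^{-\eta m_Q}$ has property $T(C/\eta)$ on $\mathbf R^n$.*

*Proof.* Write $X=m_Q(a,b)$, $Y=m_Q(b,c)$ and $Z=m_Q(a,c)$. We first show that
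$$\frac{Z-Y}{1+Z}\le C\big(X+\sqrt{XY}\big).\tag{2.12}$$

The coordinates $\xi_i(x)=\int_0^{x_i}q^{-3/2}du$ identify $\mathbf R^n$ with an open cube. Consider $M(x)=m_Q(x,c)=\sum_im_q(x_i,c_i)$. Its partial derivatives in these coordinates are
$$\frac{\partial M}{\partial\xi_i}=\tfrac12q(x_i)^{3/2}\Big(q'(x_i)-q'\big(\tfrac{x_i+c_i}2\big)\Big).$$
The second inequality of (2.10) gives $\|\nabla_\xi M\|_2\le C\sqrt M(1+M)$. So the continuous function $\arctan\sqrt M$ has gradient at most $C$ away from $x=c$, and it is $C$-Lipschitz in $\xi$. The first inequality of (2.10) gives $\|\xi(a)-\xi(b)\|_2\le C\sqrt X$.

Put $\varphi=\arctan\sqrt Y$ and $\varphi+d=\arctan\sqrt Z$. We have shown that $|d|\le C\sqrt X$. Using $1-v^2\le2(1-v)$, we find
$$\frac{Z-Y}{1+Z}=1-\frac{\cos^2(\varphi+d)}{\cos^2\varphi}\le2\big(1-\cos d+\sqrt Y\sin d\big)\le d^2+2\sqrt Y|d|.$$
This proves (2.12).

We turn to (2.1) for $\kappa$. It is trivial if $Z\le Y$. It is also trivial if $\eta X\ge1$, since then $\kappa(a,b)\ge\frac12$ while $\kappa\le1$ everywhere. So assume $Z>Y$ and $\eta X<1$, and put $s=\eta Y$, $v=\eta(Z-Y)$.

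We have $1-e^{-v}\le2v/(1+v)$ and $\eta(1+Z)\le(1+s)(1+v)$. Together with (2.12), these give
$$\begin{aligned}\kappa(a,c)-\kappa(b,c)=e^{-s}(1-e^{-v})&\le2e^{-s}(1+s)\frac{Z-Y}{1+Z}\\&\le\frac C\eta\,e^{-s}(1+s)\big(\eta X+\sqrt{\eta X\,s}\big).\end{aligned}$$
The inequality $1-e^{-u}\ge u/(1+u)$ gives $\eta X\le2\kappa(a,b)$ and $s\le(1+s)\kappa(b,c)$. Since $e^{-s}(1+s)^{3/2}$ is bounded for $s\ge0$, the lemma follows. □

**Lemma 2.9.** *There is an absolute constant $C_0\ge1$ such that $m_G$ and $m_{F_\eta}$ have property $T(C_0/\eta)$.*

*Proof.* Regard $\kappa$ as a function of pairs of points of $\mathbf R^{n+1}$ by ignoring the coordinate $t$. It has property $T(A)$ with $A=C/\eta$. Put $\rho_a=\sqrt{G(a)}$. Then
$$m_G(a,b)=\tfrac12(\rho_a-\rho_b)^2+\rho_a\rho_b\,\kappa(a,b).$$
Write $X=m_G(a,b)$, $Y=m_G(b,c)$ and $Z=m_G(a,c)$. Since $0\le\kappa\le1$ and $\rho_a\le\sqrt{\rho_a\rho_b}+|\rho_a-\rho_b|$, we have
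$$|\rho_a-\rho_b|\le2\sqrt X,\qquad\rho_a\sqrt{\kappa(a,b)}\le3\sqrt X.$$
In the same way, $|\rho_c-\rho_b|\le2\sqrt Y$ and $\rho_c\sqrt{\kappa(b,c)}\le3\sqrt Y$. Now
$$\begin{aligned}Z-Y={}&\tfrac12(\rho_a-\rho_b)^2+(\rho_a-\rho_b)(\rho_b-\rho_c)+(\rho_a-\rho_b)\rho_c\kappa(b,c)\\&+\rho_a\rho_c\big(\kappa(a,c)-\kappa(b,c)\big).\end{aligned}$$
The first three terms add up to at most $X+10\sqrt{XY}$. The last term is at most $A\big(\rho_a\rho_c\kappa(a,b)+9\sqrt{XY}\big)$. Moreover, $\rho_c\le\rho_b+2\sqrt Y$ gives $\rho_a\rho_c\kappa(a,b)\le X+6\sqrt{XY}$. Hence $m_G$ has property $T(10+15A)$.

The same property holds for $m_{F_\eta}(a,b)=\int_0^\infty m_G(\lambda a,\lambda b)\,d\lambda/\lambda$, by the remark after Definition 2.1. □

It remains to bound the barrier parameter. This is a direct computation, which we give in the appendix.

**Lemma 2.10.** *If $1/n\le\eta\le1$, then $\nu F_\eta$ is a $\nu$-barrier on $K_n$ for some $\nu\le Cn^{15}e^{3\eta n}$.*

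*Proof of Theorem 2.6.* Taking $j=n$ in (2.2) gives $\log\nu\ge\log n$. Taking $j=1$, and using $\log(1+s)\ge s\log2$ on $[0,1]$, gives $\log\nu\ge(\log2)\,n2^{-1/r}$. The average of these two inequalities implies the lower bound.

For the upper bound, put $\eta=\max(1/n,\,8C_02^{-1/r})$. If $\eta\le1$, let $F$ be the restriction to $t=1$ of the barrier of Lemma 2.10. By Lemmas 2.9 and 2.2, $m_F^r$ is a metric, and
$$\log\nu\le C+15\log n+3\eta n\le C\big(\log n+n2^{-1/r}\big).$$
If $\eta>1$, use the barrier (1.4). It gives a metric for every $r\le\frac12$, and in this case $\log\nu=n\log2\le8C_0\,n2^{-1/r}$. □

**Remark 2.2.** Theorem 2.6 also holds with $K_n$ in place of $\Omega_n$. The lower bound follows by restriction to $t=1$. For the upper bound, use $\nu F_\eta$ or $-\sum_\sigma\log(t-\sigma\cdot x)$. The Bregman divergences of these functions are homogeneous of degree $0$, the property that singles out $-\log x$ in [4, Lemma 1.3].

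### 2.5. How much does a larger parameter help?

A parameter of polynomial size helps very little. Fix $d\ge19$ and let $n\to\infty$. The largest critical power of an $n^d$-barrier on $\Omega_n$ satisfies
$$1/r=\log_2n-\log_2\log n+O_d(1).$$
One inequality is the lower bound of Theorem 2.6. The other follows from Lemmas 2.2, 2.9 and 2.10 with $\eta=(\log n)/n$. Any power independent of $n$ requires an exponentially large parameter.

For the square root we have proved $2(3/2)^{n-2}\le\nu(n,\frac12)\le2^n$. We have not determined the exact exponential rate. We also do not know whether the upper bound of Theorem 2.6 holds on every convex body.

## Appendix A. Proof of Lemma 2.10

*Proof.* Each derivative of $q$ of positive order is bounded. Together with (2.9), this shows that $F_\eta$ is smooth and that (2.8) may be differentiated under the integral sign.

As $p$ tends to a boundary point of $K_n$, the part of (2.8) over $(0,1]$ stays bounded, while the part over $[1,\infty)$ tends to $\infty$ by (2.9). Frullani's formula gives
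$$F_\eta(kp)=F_\eta(p)-\log k,\qquad k>0.\tag{A.1}$$

Fix $p=(t,x)\in K_n$ and $h=(h_0,h_1,\dots,h_n)\ne0$. Let $D_2$ and $D_3$ be the second and third derivatives of $F_\eta$ at $p$ in the direction $h$. By (A.1), they do not change when $p$ and $h$ are multiplied by the same positive number. So we may assume $t-\|x\|_1=1$. We have
$$D_2=\int_0^\infty G(\lambda p)(g_1^2+g_2)\frac{d\lambda}\lambda,\qquad D_3=\int_0^\infty G(\lambda p)(g_1^3+3g_1g_2+g_3)\frac{d\lambda}\lambda,$$
where
$$g_1=\eta\lambda\Big(\sum_iq'(\lambda x_i)h_i-h_0\Big),\quad g_2=\eta\lambda^2\sum_iq''(\lambda x_i)h_i^2,\quad g_3=\eta\lambda^3\sum_iq'''(\lambda x_i)h_i^3.$$
Put
$$\ell=\sum_{i=1}^n\operatorname{sgn}(x_i)h_i-h_0,\qquad H=\max_{1\le i\le n}\frac{|h_i|}{1+|x_i|},\qquad N=|\ell|+nH>0.$$

*Upper bound for $D_3$.* We use the elementary relations
$$|q'(u)-\operatorname{sgn}u|\le\frac1{q(u)},\qquad q''=q^{-3},\qquad|q'''|\le\frac{3q''}q,\qquad\lambda|h_i|\le H(1+\lambda)\,q(\lambda x_i).$$
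They give
$$|g_1-\eta\lambda\ell|\le\eta nH(1+\lambda),\tag{A.2}$$
and also
$$|g_1|\le N(1+\lambda),\qquad0\le g_2\le N^2(1+\lambda)^2,\qquad|g_3|\le3N(1+\lambda)g_2.$$
Consequently,
$$|g_1^3+3g_1g_2+g_3|\le6N(1+\lambda)(g_1^2+g_2)\le12N^3(1+\lambda)^3.$$
Use the first of these bounds for $\lambda\le1$. For $\lambda\ge1$, use the second together with (2.9). This yields
$$|D_3|\le12ND_2+96N^3\int_1^\infty\lambda^2e^{-\eta\lambda}d\lambda\le12ND_2+192n^3N^3.\tag{A.3}$$

*Lower bound for $D_2$.* By (2.9), $G(\lambda p)\ge e^{-\eta n-1}$ for $\lambda\le1$.

Suppose first that $|\ell|\le8nH$, so that $N\le9nH$. Choose $i$ attaining the maximum in the definition of $H$. For $\lambda\le1/(1+|x_i|)$ we have $q''(\lambda x_i)\ge2^{-3/2}$. Hence
$$\int_0^1g_2\frac{d\lambda}\lambda\ge\frac{\eta H^2}6\ge\frac{N^2}{486n^3}.$$

Suppose next that $|\ell|>8nH$. By (A.2), $|g_1|\ge\eta|\ell|/4\ge N/(5n)$ for $\frac12\le\lambda\le1$. Hence
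$$\int_0^1g_1^2\frac{d\lambda}\lambda\ge\frac{N^2}{50n^2}.$$

In both cases,
$$N^2\le Cn^3e^{\eta n}D_2.\tag{A.4}$$
In particular, the Hessian of $F_\eta$ is positive definite.

*Conclusion.* By (A.3) and (A.4), $|D_3|\le2\sqrt\nu\,D_2^{3/2}$ with $\nu=Cn^{15}e^{3\eta n}\ge1$. Thus $F=\nu F_\eta$ satisfies the first inequality of (1.1). Differentiating (A.1) gives $DF(p)[h]=-D^2F(p)[p,h]$ and $\|p\|_p^2=\nu$. The second inequality of (1.1) now follows from the Cauchy-Schwarz inequality. □
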